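# Exact sampling of the Shrinkage Inverse-Wishart distribution without weight collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang (2025) samples the Shrinkage Inverse-Wishart distribution $\mathcal{SIW}(\nu,\Psi,b)$ on $K\times K$ matrices, for $b=1$, by Sampling Importance Resampling (SIR), and proves central limit theorems for fixed parameters. The output is approximate, and the weights can collapse. We construct exact samplers with non-asymptotic cost bounds. For every $b\in[0,1]$, the expected number of proposals per draw is bounded by a function of $K$ alone, and it is at most $2$ when $\nu$ is large relative to $K$ and the inverse eigengaps of $\Psi$. For $b=1$ and $\Psi$ of bounded condition number, it is also at most $2$ in high dimension, for all $\nu$ up to a constant multiple of $K$, at a cost of $O(K^3\log^2K)$ operations. We prove that in these two regimes the earlier method can require order $\nu^{K(K-1)/4}$ and $\exp(c\nu^2/K)$ proposals for a single approximate draw, however its weights are clipped.

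## 1 Introduction

Inverse-Wishart priors push the eigenvalues of a covariance matrix apart. Berger et al. (2020) weaken this repulsion, while keeping Gaussian conjugacy, with the following family.

**Definition 1.1.** Let $K\ge2$, let $\Psi$ be positive definite, and let $b\in[0,1]$. The distribution $\pi=\mathcal{SIW}(\nu,\Psi,b)$ has density proportional to
$$|\Sigma|^{-\nu}\exp\{-\tfrac12\operatorname{tr}(\Sigma^{-1}\Psi)\}\prod_{i<j}|\lambda_i-\lambda_j|^{-b}$$
on positive definite $K\times K$ matrices $\Sigma$ with eigenvalues $\lambda_i$. We assume $\nu>1+(1-b)(K-1)$, which is the condition for $\pi$ to be proper.

For $b=1$, Berger et al. (2020) use a Gibbs sampler. Jiang (2025) draws $M$ matrices from a proposal $\tau$ with uniformly distributed eigenvectors and resamples $N$ of them. Theorems 2.2 and 2.4 of that paper give a central limit theorem for the sample mean of $f$. When $M/N\to\alpha\ge1$, the rate is $\sqrt N$ and the variance is
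$$\mathbb V_\pi(f)+\alpha^{-1}\mathbb V_\tau\{w[f-\pi(f)]\},\qquad w=d\pi/d\tau,\tag{1.1}$$
even if the $o(\sqrt M)$ largest weights are clipped. These theorems give no control that is uniform in the parameters, and the experiments there show a collapse of the weights. For $0<b<1$, Jiang et al. (2026) report that no algorithm is available.

Since $w$ is bounded, rejection from $\tau$ is already exact. The difficulty is the cost. The table gives the number of proposals per draw, with precise statements in Theorems 2.2, 2.3, 2.5 and 3.1.

| Regime | SIR from $\tau$ ($b=1$), total variation error below $1/2$ | This paper, exact, on average |
|---|---|---|
| $K$ fixed, all $\nu$ and $\Psi$ | unbounded | $\le e^{CK^2}$, all $b$ |
| $\Psi$ with distinct eigenvalues, $\nu$ large | $\ge c\,\nu^{K(K-1)/4}$ | $\le2$, all $b$ |
| $\Psi$ well conditioned and not nearly scalar, $\sqrt K\ll\nu\le cK$ | $\ge\exp(c\nu^2/K)$ | $\le2$, $b=1$ |

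The constructions draw on several earlier ideas. Angular Gaussian envelopes on the sphere are due to Kent et al. (2018), with a complexity analysis by Power (2026). Hoff (2009) uses column-by-column proposals for orthogonal matrices. Our high-dimensional sampler uses an approximate trivializing flow in the sense of Lüscher (2010). We build it from Schwinger–Dyson identities (Collins et al. 2009), in the spirit of Figalli and Guionnet (2016) and Boyle et al. (2022).

Given the eigenvalues, the eigenvectors under $\pi$ follow a real Harish-Chandra–Itzykson–Zuber law. Leake et al. (2021) sample its unitary analogue, and Graczyk and Sawyer (2021) estimate its normalizing constant in fixed dimension. We use neither result.

**Organization of the paper.** Section 2 presents three samplers and their consequence for (1.1). Section 3 gives the lower bounds for SIR. The proofs are in the appendices.

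## 2 Methods

We work in a basis where $\Psi=\operatorname{diag}(\psi_1,\dots,\psi_K)$ with $\psi_1\le\dots\le\psi_K$. Put
$$\theta=1-b,\qquad a=\nu-1-\theta(K-1)>0,\qquad d=K(K-1)/2,$$
$$x_j=\log\psi_j,\qquad \delta_{ij}=\min(1,|x_i-x_j|).$$
Write $\Omega=\Sigma^{-1}/2=\Gamma\operatorname{diag}(\omega)\Gamma^\top$, where $\omega_1>\dots>\omega_K$ and the orthogonal matrix $\Gamma$ has columns $\gamma_j$. Let $d\Gamma$ be the Haar probability measure and $V(\omega)=\prod_{j<i}(\omega_j-\omega_i)$. With respect to $d\omega\,d\Gamma$, the target has kernel
$$p(\omega,\Gamma)=V(\omega)^\theta\prod_j\omega_j^{a-1}\,e^{-T},\qquad T=\sum_j\omega_j\gamma_j^\top\Psi\gamma_j.\tag{2.1}$$

All our samplers use rejection. If a kernel $p$ is bounded by an *envelope* $\bar p$, we draw from the normalized $\bar p$ and accept with probability $p/\bar p$, repeating until acceptance. The output is exact, and the expected number of proposals is $\mathcal R=\int\bar p/\int p$.

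Costs are counted in real arithmetic. Elementary functions, the gamma function $\Gamma_1$, and uniform, normal and gamma variates have unit cost. An eigendecomposition costs $O(K^3)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.1 Arbitrary parameters

The first step is to adapt the eigenvector proposal to the eigenvalues.

**Lemma 2.1.** *Let $B_1\succeq\dots\succeq B_K\succeq0$. Apply Gram–Schmidt to independent vectors $\xi_j\sim\mathcal N(0,(I+B_j/K)^{-1})$. The resulting orthogonal matrix has a density $q_B$, computable in $O(K^4)$ operations, and*
$$\exp\Big(-\sum_j\gamma_j^\top B_j\gamma_j\Big)\le q_B(\Gamma)\prod_j\det(I+B_j/K)^{-1/2}.$$

The choice of $B$ depends on the size of $a$.

*Case $a\le3600K$.* Put $B_j=\omega_j\Psi/2$, $a_j=a+\theta(K-j)$, $r=a+K$, and
$$\phi(s)=\prod_{i=1}^K\min\Big(1,\frac{2K}{s\psi_i}\Big)^{1/2},\qquad \bar f_j(s)=s^{a_j-1}\phi(s)\min\Big(1,\frac{2r}{s\psi_j}\Big)^{r}.$$
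Each $\bar f_j$ is a piecewise power function and can be sampled by inversion. We will prove
$$p(\omega,\Gamma)\le q_B(\Gamma)\prod_j\bar f_j(\omega_j).\tag{2.2}$$

*Case $a>3600K$.* Substitute $\omega_j=ae^{u_j}/\psi_j$ and put $\ell(y)=e^y-1-y$. On the set of $u$ for which $\omega$ is decreasing, the kernel with respect to $du\,d\Gamma$ is proportional to $p_\theta=\mathcal V(u)^\theta e^{-aS}$, where
$$\mathcal V(u)=\prod_{j<i}\big(e^{u_j}-e^{u_i-x_i+x_j}\big),\qquad S=\sum_{i,j}\Gamma_{ij}^2\,\ell(u_j+x_i-x_j)=\frac Ta-K-\sum_ju_j.$$
Let $B_j$ be diagonal with $i$-th entry $\frac a2\ell((u_j+x_i-x_j)_+)$. Define
$$\varepsilon=\sqrt{K/a},\qquad \Pi=\prod_{j<i}(\varepsilon+\delta_{ij}),\qquad \Xi=\prod_{j<i}(\psi_i/\psi_j)^{1/2},$$
$$E_\theta=e^{76K^2}\varepsilon^d(2\varepsilon/K)^K\,\Xi^{-1}\Pi^{\theta-1}.$$
Let $g(u)=(K/2\varepsilon)^Ke^{-K\|u\|_1/\varepsilon}$, a product of Laplace densities, and let $S_0=\sum_j\ell(u_j)\geq0$. We will prove
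$$p_\theta(u,\Gamma)\le E_\theta\,e^{-aS_0/4}g(u)q_B(\Gamma)\le E_\theta\,g(u)q_B(\Gamma).\tag{2.3}$$

> **Algorithm 1.**
> 1. If $a\le3600K$, draw independent $\omega_j$ with densities proportional to $\bar f_j$. Otherwise draw $u\sim g$. Reject unless $\omega$ is decreasing.
> 2. Draw $\Gamma\sim q_B$.
> 3. Accept with probability equal to the leftmost side divided by the rightmost side of (2.2) or (2.3), according to the case.
> 4. On acceptance, return $\Sigma=\Gamma\operatorname{diag}(1/2\omega_j)\Gamma^\top$.

**Theorem 2.2.** *For every proper $\mathcal{SIW}(\nu,\Psi,b)$, Algorithm 1 is exact, each proposal costs $O(K^4)$ operations, and $\mathcal R\le e^{CK^2}$.*

The bound is uniform as $\nu\to\infty$ or $a\downarrow0$, and as the eigenvalues of $\Psi$ merge or separate.

### 2.2 Large degrees of freedom

Conditioning on $n$ centered Gaussian observations replaces $\nu$ by $\nu+n/2$, so large $\nu$ is the usual posterior regime. Suppose that the $\psi_j$ are distinct, and put
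$$\Lambda^2=\sum_j\Big(\sum_{i\ne j}\delta_{ij}^{-1}\Big)^2,\qquad \zeta=\frac1{30\Lambda}.$$

Let $p_1$ be the kernel $p_\theta$ with $\theta=1$ and the same $a$. Under $p_1$, the matrix $\Sigma^{-1}$ is Wishart with $2a+K-1$ degrees of freedom and scale $\Psi^{-1}$. Its mass $Z_1$ is given in (A.5). We use $p_1$ near $u=0$ and the previous envelope elsewhere, with masses
$$E'=e^{1/10}\mathcal V(0)^{\theta-1}Z_1,\qquad E''=E_\theta\, e^{-a\zeta^2/12}.$$

> **Algorithm 2.**
> 1. With probability $E'/(E'+E'')$, draw $\Sigma$ from $p_1$ and compute $u$. Accept with probability $\mathbf 1_{\{\|u\|_2\le\zeta\}}\,e^{-1/10}(\mathcal V(u)/\mathcal V(0))^{\theta-1}$.
> 2. Otherwise, draw $(u,\Gamma)$ by Steps 1–2 of Algorithm 1. Accept the corresponding $\Sigma$ with probability $\mathbf 1_{\{\|u\|_2>\zeta\}}\,p_\theta/(E''gq_B)$.

**Theorem 2.3.** *There is an absolute constant $C$ such that, for all $b\in[0,1]$ and $a\ge CK^2\Lambda^2$, Algorithm 2 is exact and $\mathcal R\le2$. The expected cost of a draw is $O(K^3)$.*

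### 2.3 High dimension

Let $b=1$, so that $a=\nu-1$. Write $\langle\cdot\rangle=K^{-1}\operatorname{tr}$, and put
$$m=\langle\Psi\rangle,\quad A=\Psi/m-I,\quad \rho=\|A\|_{\rm op},\quad s_k=\langle A^k\rangle,\quad \kappa=\psi_K/\psi_1,\quad X=\Gamma^\top A\Gamma.$$
Jiang (2025) solves the case $\rho=0$, so we assume $\rho>0$.

Let $g_a$ be the gamma density with shape $a$ and rate $1$. Put $w_j=m\omega_j$ and drop the ordering, which does not change the law of $\Sigma$. Since $\operatorname{tr}X=0$, the target is proportional to
$$\prod_jg_a(w_j)\,\exp\Big\{\sum_j(a-w_j)X_{jj}\Big\}.\tag{2.4}$$

We produce the exponential factor by moving a Haar matrix along a flow. For $h\in\mathbb R^K$ with mean $\bar h$, let $D=\operatorname{diag}(h_j-\bar h)/K$ and
$$\begin{aligned}
F_1&=-DX,\\
F_2&=-2D^2X^2+2(DX)^2-2\langle DX\rangle DX,\\
F_3&=-4D^3X^3+8DXD^2X^2-4(DX)^3+8s_2D^3X\\
&\qquad-4\langle DX^2\rangle D^2X+12\langle (DX)^2-D^2X^2\rangle DX.
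\end{aligned}$$
With $F=F_1+tF_2+t^2F_3$ and $W_t=F-F^\top$, consider
$$\dot\Gamma=\Gamma\, W_t(\Gamma),\qquad 0\le t\le1.\tag{2.5}$$
Its time-one map $\Phi_h$ is a diffeomorphism of the orthogonal group. Define
$$L_h(\Gamma^0)=\sum_jh_jX_{jj}(\Phi_h(\Gamma^0))+\log\operatorname{Jac}\Phi_h(\Gamma^0).$$
Then $\Phi_h$ maps the measure $e^{L_h}d\Gamma^0$ to $\exp(\sum_jh_jX_{jj})\,d\Gamma$.

The flow is designed to make $L_h$ almost constant. The next estimate holds at every point of the group, as rejection sampling requires.

**Lemma 2.4.** *Let $P_0(y)=s_2y^2/K+4s_3y^3/(3K^2)$ and $Q=\rho^4K^{-3}\sum_jh_j^4$. There is an absolute constant $C_1$ such that, for all $h$ and $\Gamma^0$,*
$$-\tfrac1{20}-C_1Q-2s_2\bar h^2\ \le\ L_h(\Gamma^0)-\sum_jP_0(h_j)\ \le\ \tfrac1{20}+C_1Q.$$

The upper bound is additive over the coordinates, so the eigenvalues can be proposed independently. Fix a sufficiently small absolute constant $c_0$. Put $R=c_0K/(\rho(1+\rho))$, and let $h(s)$ be the projection of $a-s$ onto $[-R,R]$. Let $\eta=\rho$ if $\rho\le1/2$, and $\eta=1-1/(2\kappa)$ otherwise. Define
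$$P(y)=P_0(y)+C_1\rho^4y^4/K^3,\qquad U(s)=P(h(s))+\eta\,(|a-s|-R)_+.$$

> **Algorithm 3.**
> 1. Draw $w_1,\dots,w_K$ independently with density proportional to $g_ae^U$, using the gamma envelope (C.3). Put $h_j=h(w_j)$.
> 2. Draw a Haar matrix $\Gamma^0$, and set $\Gamma=\Phi_h(\Gamma^0)$.
> 3. Accept with probability $e^{\mathcal L}$, where
> $$\mathcal L=L_h(\Gamma^0)+\sum_j(a-w_j-h_j)X_{jj}(\Gamma)-\sum_jU(w_j)-\tfrac1{20}.$$
> 4. On acceptance, return $\Sigma=\frac m2\,\Gamma\operatorname{diag}(1/w_j)\Gamma^\top$.

**Theorem 2.5.** *There is an absolute constant $c$ such that, if $b=1$ and*
$$\nu\rho^2\log(e\kappa)+(1+\rho^2)\log K\le cK,\tag{2.6}$$
*then Algorithm 3 is exact and $\mathcal R\le2$. The acceptance decisions can be made without error at an expected cost of $O(K^3\log^2K)$ per draw. The accepted $\Gamma$ is the sum of an explicit series, and evaluating it within $2^{-n}$ costs $O(n^2K^3)$.*

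Since $\rho\le\kappa$, condition (2.6) holds for $\nu\le c(\kappa)K$ and $K\ge K_0(\kappa)$. No eigengap is required.

### 2.4 Consequence for the central limit theorem

**Corollary 2.6.** *Let $f\in L_2(\pi)$, and let $\hat\mu_N(f)$ be the mean of $f$ over $N$ draws from any of the three samplers, under the conditions of its theorem. These draws use $N\mathcal R$ proposals on average. The estimator is unbiased, has variance $\mathbb V_\pi(f)/N$ for every $N$, and*
$$\sqrt N\,(\hat\mu_N(f)-\pi(f))\xrightarrow{\mathcal D}\mathcal N(0,\mathbb V_\pi(f)).$$
*If the same proposal is used for SIR instead, its weight satisfies $\mathbb V\{w[f-\pi(f)]\}\le\mathcal R\,\mathbb V_\pi(f)$.*

The first assertions hold because the draws are independent with law $\pi$. For the last one, the normalized weight equals $\mathcal R$ times the acceptance probability, so $w^2\le\mathcal Rw$. Thus the second term of (1.1) is either removed or bounded uniformly in $(\nu,\Psi,b)$, with no clipping of weights.

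## 3 Comparison with importance resampling

Let $b=1$, and let $\tau$ be the proposal of Jiang (2025). It draws a Haar matrix $\Gamma$ and then draws the eigenvalues from their exact conditional law. Its weight is therefore
$$w=\frac1{Y(a)}\prod_j(1+X_{jj})^{-a},\qquad Y(a)=\int\prod_j(1+X_{jj})^{-a}\,d\Gamma.\tag{3.1}$$

**Theorem 3.1.** *Let $\Sigma^*$ be selected from $M$ independent draws of $\tau$ by any rule, possibly randomized. Let $\mathrm{TV}$ be the total variation distance between its law and $\pi$.*

*(i) Fix $K$ and a matrix $\Psi$ with distinct eigenvalues. There is $c=c(\Psi)>0$ such that, for all large $\nu$, the inequality $M\le c\,\nu^{K(K-1)/4}$ implies $\mathrm{TV}\ge1/2$.*

*(ii) Fix $\kappa_0>1$ and $\sigma_0>0$. There are $c,C>0$, depending only on these two numbers, such that if $\kappa\le\kappa_0$, $s_2\ge\sigma_0$ and $C\sqrt K\le\nu\le cK$, then*
$$\mathrm{TV}\ge1-(M+1)e^{-c\nu^2/K}.$$

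Arbitrary selection rules include every form of weight clipping. Theorem 2.3 applies in case (i), and Theorem 2.5 applies in case (ii). In particular, when $\nu$ is a small multiple of $K$, the number of proposals drops from exponential in $K$ to at most two on average. General sample-size bounds for importance sampling are given by Chatterjee and Diaconis (2018).

## 4 Conclusion

Every proper $\mathcal{SIW}$ distribution can be sampled exactly at a cost bounded in terms of its dimension alone. The cost is cubic, up to logarithms, in two regimes where SIR with uniform eigenvectors fails. Outside these regimes we prove only $\mathcal R\le e^{CK^2}$, and polynomial cost for all parameters remains open. The constants are not optimized, and we report no numerical experiments. Those of Algorithm 1, in particular, are too large for practical use.

## A Proofs in Section 2.1

### A.1 Proof of Lemma 2.1

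Put $N_j=(\gamma_j,\dots,\gamma_K)$ and $H_j=N_j^\top(I+B_j/K)^{-1}N_j$. Given the earlier columns, $\gamma_j$ is a normalized Gaussian vector in their orthogonal complement. The angular Gaussian density gives
$$q_B(\Gamma)=\prod_j(\det H_j)^{-1/2}\,[(H_j^{-1})_{11}]^{-(K-j+1)/2},$$
which costs $O(K^4)$ operations.

Relative to the standard Gaussian law, the matrix $(\xi_1,\dots,\xi_K)$ has density
$$\prod_j\det(I+B_j/K)^{1/2}\exp\Big(-\frac1{2K}\sum_j\xi_j^\top B_j\xi_j\Big).$$
The density $q_B$ is the conditional expectation of this expression given $\Gamma$, under the standard Gaussian law. Under that law, the triangular QR factor is independent of $\Gamma$ and has independent entries. Its squared diagonal entries are $\chi^2_{K-j+1}$, and the entries above the diagonal are standard normal. Hence
$$\mathbb E\Big[\sum_j\xi_j^\top B_j\xi_j\,\Big|\,\Gamma\Big]=\sum_j\Big\{(K-j+1)\gamma_j^\top B_j\gamma_j+\sum_{i<j}\gamma_i^\top B_j\gamma_i\Big\}\le2K\sum_j\gamma_j^\top B_j\gamma_j,$$
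because $B_j\preceq B_i$ for $i<j$. Jensen's inequality completes the proof. ∎

### A.2 Proof of Theorem 2.2 when $a\le3600K$

The matrix $(\Gamma_{ij}^2)$ is doubly stochastic, so the rearrangement inequality gives
$$T\ge\sum_j\omega_j\psi_j.\tag{A.1}$$
We will also use
$$\prod_{j<i}\frac{i-j}K\ge\Big(\frac{K!}{K^K}\Big)^K\ge e^{-K^2}.\tag{A.2}$$

*The envelope.* Let $f_j(s)=s^{a_j-1}e^{-s\psi_j/2}\phi(s)$. In (2.1), bound one factor $e^{-T/2}$ by (A.1) and the other by Lemma 2.1. Since $V(\omega)\le\prod_j\omega_j^{K-j}$, this gives $p\le q_B\prod_jf_j(\omega_j)$. The inequality $e^{-y}\le\min(1,r/y)^r$ gives $f_j\le\bar f_j$, which proves (2.2).

Let $s_*=2r/\psi_j$. Since $\phi$ is nonincreasing and $a_j-1-r\le-2$, the mass of $\bar f_j$ above $s_*$ is at most $s_*\bar f_j(s_*)$. Its mass below $s_*$ is at least $s_*\bar f_j(s_*)/a_j$, and there $f_j\ge e^{-r}\bar f_j$. Thus
$$\int\bar f_j\le(1+a_j)e^r\int f_j\le e^{CK}\int f_j.\tag{A.3}$$

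*The mass of the target.* Under Haar measure, given the earlier columns, $\gamma_j$ is uniform on the sphere of a subspace of dimension $K-j+1$. By Cauchy interlacing, the ordered eigenvalues of the compression of $\Psi$ to this subspace are at most $\psi_j,\dots,\psi_K$. So the conditional law of $\gamma_j^\top\Psi\gamma_j$ is stochastically dominated by that of
$$\frac{\sum_{i\ge j}\psi_iz_i^2}{\sum_{i\ge j}z_i^2},$$
where the $z_i$ are independent standard normals.

The event $z_j^2\ge K$ has probability at least $e^{-CK}$. On it, this ratio is at most $\psi_j+\sum_{i>j}\psi_iz_i^2/K$. Successive conditioning gives
$$\int e^{-T}d\Gamma\ge e^{-CK^2}\prod_je^{-\omega_j\psi_j}\prod_{i>j}\Big(1+\frac{2\omega_j\psi_i}K\Big)^{-1/2}\ge e^{-CK^2}\prod_je^{-\omega_j\psi_j}\phi(\omega_j).$$

Now restrict to $\omega_j=y_j(2K-j)/(4K)$ with $y_1>\dots>y_K>0$. Then $\omega$ is decreasing and $y_j/4\le\omega_j\le y_j/2$. Moreover $\omega_j-\omega_i\ge y_j(i-j)/(4K)$ for $j<i$. Using (A.2) and $a\le3600K$, we obtain
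$$\int p\ge e^{-CK^2}\int_{y_1>\dots>y_K>0}\prod_jf_j(y_j)\,dy.$$
The $a_j$ are nonincreasing and the $\psi_j$ are nondecreasing. Hence the decreasing arrangement maximizes $\prod_jf_j(y_j)$ among all permutations of $y$. The last integral is therefore at least $(K!)^{-1}\prod_j\int f_j$. Together with (A.3), this gives $\mathcal R\le e^{CK^2}$. ∎

### A.3 Proof of Theorem 2.2 when $a>3600K$

*The envelope.* Here $\varepsilon<1/60$. For $j<i$, the corresponding factor of $\mathcal V$ is
$$e^{u_j}\big(1-e^{-(x_i-x_j+u_j-u_i)}\big)\le e^{|u_j|}(\delta_{ij}+|u_i|+|u_j|)\le(\varepsilon+\delta_{ij})e^{(2|u_j|+|u_i|)/\varepsilon}.$$
Hence
$$\mathcal V(u)\le\Pi\,e^{2K\|u\|_1/\varepsilon}.\tag{A.4}$$

We have $\ell(y)\ge y^2/2$ on $[0,1]$ and $\ell(y)\ge(1-2/e)e^y$ on $[1,\infty)$. These bounds give
$$1+\frac{\ell(y)}{2\varepsilon^2}\ge\frac{e^y(\varepsilon+\min(y,1))^2}{36\,\varepsilon^2}\qquad(y\ge0).$$
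Take $y=(u_j+x_i-x_j)_+$ with $i>j$. Then $y\ge x_i-x_j-|u_j|$ and $\varepsilon+\min(y,1)\ge(\varepsilon+\delta_{ij})e^{-|u_j|/\varepsilon}$. Discarding the diagonal entries with $i\le j$, we get
$$\prod_j\det(I+B_j/K)^{-1/2}\le(6\varepsilon)^d\,\Xi^{-1}\Pi^{-1}e^{2K\|u\|_1/\varepsilon}.$$

By (A.1), $S\ge S_0$. Also $aS/2\ge\sum_j\gamma_j^\top B_j\gamma_j$, and the $B_j$ are nonincreasing because $u_j-x_j$ is decreasing. Lemma 2.1 now gives
$$p_\theta\le(6\varepsilon)^d\,\Xi^{-1}\Pi^{\theta-1}\exp\{4K\|u\|_1/\varepsilon-aS_0/2\}\,q_B.$$
For every real $y$ we have $\ell(y)\ge\min(y^2,|y|)/3$. With $z=|y|/\varepsilon$, it follows that
$$a\ell(y)/4\ge K\min(z^2/12,\,5z)\ge5Kz-75K.$$
Summing over $y=u_j$ and using $6^d\le e^{K^2}$ proves (2.3).

*The mass of the target.* Write $Z_\theta=\int p_\theta$. Let $e^{v_1}>\dots>e^{v_K}$ be the eigenvalues of $\Psi^{1/2}\Omega\Psi^{1/2}/a$. Taking determinants and traces gives $\sum_jv_j=\sum_ju_j$ and $S=\sum_j\ell(v_j)$. Since $ae^{v_K}\Psi^{-1}\preceq\Omega\preceq ae^{v_1}\Psi^{-1}$, we also have $v_K\le u_j\le v_1$ for all $j$.

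The measure $|\Omega|^{-(K+1)/2}d\Omega$ is invariant under congruence. Up to a constant depending only on $K$, it equals
$$\Xi\,\mathcal V(u)\,e^{-(K-1)\sum_ju_j/2}\,du\,d\Gamma.$$
Comparing with the same formula for $\Psi=I$ shows that the map $(u,\Gamma)\mapsto v$ sends $\Xi\,\mathcal V(u)\,du\,d\Gamma$ to $V(e^v)\,dv$. In particular, the Laguerre–Selberg integral gives
$$Z_1=\Xi^{-1}\!\!\int_{v_1>\dots>v_K}\!\! V(e^v)e^{-a\sum_j\ell(v_j)}dv=\frac{e^{aK}}{\Xi\,a^{aK+d}}\prod_{j=1}^K\frac{\Gamma_1(a+\frac{j-1}2)\,\Gamma_1(\frac j2)}{\Gamma_1(\frac12)}.\tag{A.5}$$

For general $\theta$, restrict to $v_j\in\frac\varepsilon K[K-j,\,K-j+\frac12]$ for all $j$. On this set $aS\le aK\varepsilon^2=K^2$. Also $\mathcal V(u)\le\Pi e^{2K^2}$ by (A.4), and $V(e^v)\ge(\varepsilon/2)^de^{-K^2}$ by (A.2). Writing $\mathcal V^\theta=\mathcal V^{\theta-1}\mathcal V$ with $\theta-1\le0$, we conclude that
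$$Z_\theta\ge e^{-CK^2}\varepsilon^{d+K}\,\Xi^{-1}\Pi^{\theta-1}\ge e^{-CK^2}E_\theta.\tag{A.6}$$
Thus $\mathcal R=E_\theta/Z_\theta\le e^{CK^2}$. ∎

## B Proof of Theorem 2.3

Since $\Lambda\ge1$, we may assume $a>3600K$.

Suppose that $\|u\|_2\le\zeta$. For $j<i$, the gap $y=x_i-x_j+u_j-u_i$ is then at least $\delta_{ij}/2$. The derivative of $\log(1-e^{-y})$ is at most $1/y$, so $|\partial_j\log\mathcal V|\le3\sum_{i\ne j}\delta_{ij}^{-1}$. Hence
$$|\log\mathcal V(u)-\log\mathcal V(0)|\le3\Lambda\zeta=1/10.\tag{B.1}$$
If instead $\|u\|_2>\zeta$, then $S_0\ge\zeta^2/3$, and (2.3) gives $p_\theta\le E''gq_B$.

Both acceptance probabilities are therefore at most one. An accepted proposal has sub-probability density $p_\theta/(E'+E'')$, which proves exactness.

If $a/(K^2\Lambda^2)$ is large enough, (A.6) gives $E''\le e^{-K^2}Z_\theta$. The same argument with $\theta=1$ shows that $p_1$ has mass at most $e^{-K^2}Z_1$ outside the ball. By (B.1),
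$$Z_\theta\ge e^{-1/10}\mathcal V(0)^{\theta-1}(1-e^{-K^2})Z_1.$$
Consequently
$$\mathcal R=\frac{E'+E''}{Z_\theta}\le\frac{e^{1/5}}{1-e^{-4}}+e^{-4}<2.$$
Step 1 costs $O(K^3)$. Step 2 costs $O(K^4)$ and is chosen with probability at most $e^{-K^2}$. ∎

## C Proofs in Section 2.3

### C.1 Proof of Lemma 2.4

Put $\sigma=\rho\langle D^4\rangle^{1/4}$. Consider a product of normalized traces of words containing, in total, $n\le4$ letters $D$ and $n$ letters $X$. By Hölder's inequality for Schatten norms, its absolute value is at most $\sigma^n$.

*The divergence.* Let $J_{ij}=e_ie_j^\top-e_je_i^\top$, and let $\partial_{ij}$ be differentiation along $s\mapsto\Gamma e^{sJ_{ij}}$. These vector fields preserve Haar measure. The field $\Gamma(F-F^\top)$ therefore has divergence $\sum_{i,j}\partial_{ij}F_{ij}$. We have $\partial_{ij}X=XJ_{ij}-J_{ij}X$ and
$$\sum_{i,j}(GJ_{ij}H)_{ij}=\operatorname{tr}G\operatorname{tr}H-\operatorname{tr}(GH^\top).$$
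So when $F$ is a single word, the divergence equals
$$K^2\mathcal S(F)-\sum_{F=GXH}\{\operatorname{tr}(GXH^\top)-\operatorname{tr}(GH^\top X)\},$$
where
$$\mathcal S(F)=\sum_{F=GXH}\{\langle GX\rangle\langle H\rangle-\langle G\rangle\langle XH\rangle\}.$$
Both sums run over the occurrences of $X$ in the word.

Extend $\mathcal S$ linearly, treating the trace coefficients in $F_2$ and $F_3$ as scalars. The sum of single traces vanishes for $F_1$ and contributes $O(K\sigma^n)$ for $F_n$, $n=2,3$. Differentiating the trace coefficients contributes a further $O(\sigma^n)$. Thus, for $0\le t\le 1$,
$$\operatorname{div}(\Gamma W_t)=K^2\mathcal S(F_1+tF_2+t^2F_3)+O(K\sigma^2+K\sigma^3).\tag{C.1}$$

*The cancellations.* Write
$$\mu=\langle DX\rangle,\qquad v_1=\langle D^2X^2\rangle,\qquad v_2=\langle(DX)^2\rangle,$$
$$r_1=\langle D^3X^3\rangle,\qquad r_2=\langle DXD^2X^2\rangle,\qquad r_3=\langle(DX)^3\rangle.$$
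Since $\langle D\rangle=\langle X\rangle=0$, the definition of $\mathcal S$ gives
$$\begin{aligned}
\mathcal S(D^kX^l)&=\langle D^kX^l\rangle-\langle D^k\rangle s_l,\\
\mathcal S((DX)^2)&=v_2+\mu^2,\\
\mathcal S(DXD^2X^2)&=r_2+\mu v_1-s_2\langle D^3X\rangle,\\
\mathcal S((DX)^3)&=r_3+2\mu v_2-\langle D^2X\rangle\langle DX^2\rangle.
\end{aligned}$$
Put $[D,X]=DX-XD$. Invariance of the trace under cyclic shifts and transposition gives
$$2\langle[D,X]F_1\rangle=2v_1-2v_2,\qquad 2\langle[D,X]F_2\rangle=4r_1-8r_2+4r_3-4\mu(v_2-v_1).$$
Substituting the definitions of the $F_n$, we find
$$\begin{aligned}
\mu+\mathcal S(F_1)&=0,\\
2\langle[D,X]F_1\rangle+\mathcal S(F_2)&=2\langle D^2\rangle s_2,\\
2\langle[D,X]F_2\rangle+\mathcal S(F_3)&=4\langle D^3\rangle s_3.
\end{aligned}$$

Along the flow, $\dot X=XW_t-W_tX$, so $\dot\mu=2\langle[D,X]F\rangle$. Also $\sum_jh_jX_{jj}=K^2\mu$. By Liouville's formula,
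$$L_h=\int_0^1\{K^2(\mu+t\dot\mu)+\operatorname{div}(\Gamma W_t)\}\,dt.$$
Insert (C.1) and the three identities above. The only remaining term is $2K^2t^3\langle[D,X]F_3\rangle=O(K^2\sigma^4)$. Therefore
$$L_h=K^2\big(\langle D^2\rangle s_2+\tfrac43\langle D^3\rangle s_3\big)+O(K\sigma^2+K\sigma^3+K^2\sigma^4).$$
Since $K^2\sigma^4\le16Q$ and $\sigma^3\le\sigma^2+\sigma^4$, the error is $O(\sqrt Q+Q)$. Its absolute value is thus at most $1/20+CQ$.

*Removing the centering.* The main term equals
$$\sum_jP_0(h_j)-s_2\bar h^2-\frac{4s_3\bar h}{3K^2}\Big(3\sum_jh_j^2-2K\bar h^2\Big).$$
We have $|s_3|\le\rho s_2$ and $s_2\le\rho^2$. So the last term is bounded in absolute value by
$$4\rho s_2|\bar h|K^{-2}\sum_jh_j^2\le s_2\bar h^2+4Q.$$
Both inequalities of the lemma follow. ∎

### C.2 Proof of Theorem 2.5

We choose $c_0$ small in terms of $C_1$, and then the constant $c$ of (2.6) small in terms of $c_0$. In this proof $c$ always denotes that constant, and constants $C$ do not depend on it. Put $K_*=K/(1+\rho)^2$ and $\chi=\nu\rho^2/K$. Condition (2.6) implies that $\chi\le c$, that $\log K\le2cK_*$, and that $K$ is large.

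**Step 1: exactness.** We claim that
$$(a-w_j-h_j)X_{jj}\le\eta\,(|a-w_j|-R)_+.$$
For $\rho\le1/2$, this follows from $|X_{jj}|\le\rho$. For $\rho>1/2$, we have $R\ge c_0K/(3\rho^2)\ge a$. Then $a-w_j-h_j=-(w_j-a-R)_+$, and the claim follows from $X_{jj}\ge1/\kappa-1\ge-\eta$.

With Lemma 2.4, the claim gives $\mathcal L\le0$. Put $z(a)=\int g_ae^U$. By the change of variables $\Phi_h$, an accepted pair $(w,\Gamma)$ has sub-probability density $e^{-1/20}z(a)^{-K}$ times (2.4). This proves exactness. Integrating this density gives
$$\mathcal R^{-1}=e^{-1/20}z(a)^{-K}Y(a).\tag{C.2}$$

**Step 2: the eigenvalue proposal.** For $|y|\le R$ we have $\rho|y|/K\le c_0$, and hence $0\le P(y)\le2\rho^2y^2/K$. In particular, $z(a)\ge1$.

Write $g_a(s)=k_as^{-1}e^{-\mathcal I(s)}$, where $k_a=a^ae^{-a}/\Gamma_1(a)\le\sqrt a$ and
$$\mathcal I(s)=s-a-a\log(s/a)\ge\frac{(s-a)^2}{2\max(a,s)}.$$
Call $s>0$ *central* if $|s-a|\le R$. Since $16\rho^2(a+R)\le K$, central points satisfy $\mathcal I(s)\ge8\rho^2h(s)^2/K\ge4U(s)$. Consequently, for all $s>0$,
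$$g_a(s)e^{U(s)}\le g_a(s)e^{\mathcal I(s)/2}+\sum_\pm g_a(s)\exp\{2c_0^2K_*-\eta R\pm\eta(s-a)\}.\tag{C.3}$$
At noncentral points, the last two terms alone suffice.

The first term is a multiple of the gamma density with shape $a/2$ and rate $1/2$. Its mass $k_a/k_{a/2}$ is bounded, being continuous in $a$ with limits $2$ and $\sqrt2$ at $0$ and $\infty$.

The other two terms are multiples of gamma densities with shape $a$ and rates $1\mp\eta$. Treating $\rho\le1/2$ and $\rho>1/2$ separately, (2.6) gives
$$\eta R\ge c_0K_*/2,\qquad a\{-\log(1-\eta)-\eta\}\le9cK_*,\qquad-\log(1-\eta)\le9cK_*.$$
Each of their masses is therefore at most
$$\exp\{(2c_0^2-c_0/2+9c)K_*\}\le(1-\eta)K^{-3}.\tag{C.4}$$

It follows that rejection from (C.3) produces each $w_j$ in expected time $O(1)$, and that all the $w_j$ are central with probability at least $1-2K^{-2}$. Under the last two gamma laws, the mean of $|s-a|$ is at most $(a\eta+\sqrt a)/(1-\eta)$. So (C.4) also gives
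$$\rho\,\mathbb E|w_j-a|\le CK.\tag{C.5}$$

**Step 3: moments.** The lower bound on $\mathcal I$ implies $|s-a|\le C\sqrt\nu\,(1+\mathcal I(s))$. Since $\int g_ae^{\mathcal I/2}\le C$, we obtain, for each fixed $k$,
$$\int_{\rm central}|h|^kg_ae^{U}\le C(k)\,\nu^{k/2}.\tag{C.6}$$

Let $\mathbb E_0$ be expectation given that all the $w_j$ are central. They remain independent under $\mathbb E_0$, and each has normalizing constant at least $1/2$.

The mean of $h_j$ needs a sharper estimate than (C.6). On the central interval,
$$\frac d{ds}\big(sg_ae^{U}\big)=g_ae^U\{h-sP'(h)\},\qquad P'(h)=2s_2h/K+O(\rho^3h^2/K^2).$$
At a positive endpoint, $sg_ae^U\le\sqrt a\,e^{-6c_0^2K_*}\le\sqrt a\,K^{-3}$. At $s=0$ this function vanishes. Integrating, with $s=a-h$ and (C.6), gives
$$(1-2as_2/K)\,|\mathbb E_0h_1|\le C\big(s_2\nu/K+\rho^3\nu^2/K^2+\sqrt\nu\,K^{-3}\big).$$

The eigenvalues of $A$ lie in $[-1,\rho]$ and sum to zero. Hence $\langle(A+I)(\rho I-A)\rangle\ge0$, that is, $s_2\le\rho$. Together with $s_2\le\rho^2$, this gives $s_2^3\le\rho^4$. Therefore
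$$s_2(\mathbb E_0h_1)^2\le C(\chi^2+\chi^4+\chi)\le C\chi.$$
By independence and (C.6), the conditional variance of $\bar h$ is at most $C\nu/K$. We conclude that
$$\mathbb E_0[s_2\bar h^2]\le C\chi,\qquad\mathbb E_0Q\le C\chi^2.$$

**Step 4: acceptance.** When all the $w_j$ are central, Lemma 2.4 gives $\mathcal L\ge-1/10-2C_1Q-2s_2\bar h^2$. By Jensen's inequality,
$$\mathcal R^{-1}\ge(1-2K^{-2})\,e^{-1/10-C\chi}\ge1/2.$$

**Step 5: cost.** The right side of (2.5) is a polynomial in $(t,\Gamma)$, and $\rho\|D\|_{\rm op}\le2c_0$. For complex $|t|\le2$ and complex $\Gamma$ with $\|\Gamma\|_{\rm op}\le2$, we thus have $\|W_t\|_{\rm op}\le Cc_0$. By Gronwall's inequality along rays, the solution is holomorphic on $|t|\le2$, with operator norm at most $2$.

Section C.1 expresses the divergence exactly through a bounded number of matrix products and traces. Apart from known constants, $\mathcal L$ is the value at $t=1$ of
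$$K^2\mu(t)+\int_0^t\operatorname{div}(\Gamma W_{t'})\,dt'+\sum_j(a-w_j-h_j)X_{jj}(t).$$
This function is holomorphic on the same disc and bounded there by $CG$, where $G=K^2+\rho\sum_j|a-w_j|$.

By Cauchy's estimates, the Taylor polynomials of degree $n$ give $\Phi_h(\Gamma^0)$ and $\mathcal L$ with errors at most $2^{1-n}$ and $CG2^{-n}$. Their coefficients follow recursively from (2.5) with $O(n^2)$ matrix products.

We now apply the series method (Devroye 1986, Chapter IV). Draw a uniform variable $\upsilon$, and increase $n$ until the error bound determines whether $\log\upsilon<\mathcal L$. The density of $\log\upsilon$ is at most one, so the comparison is undecided at degree $n$ with probability at most $CG2^{-n}$. The expected cost is therefore $O(K^3\,\mathbb E\log^2G)$. By (C.5) and Jensen's inequality, this is $O(K^3\log^2K)$. ∎

## D Proof of Theorem 3.1

For every event $\mathcal E$ we have $\mathbb P(\Sigma^*\in\mathcal E)\le M\tau(\mathcal E)$. Hence
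$$\mathrm{TV}\ge\pi(\mathcal E)-M\tau(\mathcal E).\tag{D.1}$$

**(i)** Let $H(\Gamma)=\sum_j\log(\gamma_j^\top\Psi\gamma_j)-\log|\Psi|$, so that $w\propto e^{-aH}$. By Hadamard's inequality, $H\ge0$, with equality exactly at the signed permutation matrices. For antisymmetric $W$,
$$H(e^W)=\sum_{i<j}\frac{(\psi_i-\psi_j)^2}{\psi_i\psi_j}W_{ij}^2+O(\|W\|^3).$$
So the finitely many zeros are nondegenerate. With constants depending on $\Psi$, it follows that $\tau(H\le s)\le Cs^{d/2}$ for all $s>0$, with a matching lower bound for small $s$.

Thus $\int e^{-aH}d\Gamma$ is of exact order $a^{-d/2}$ for large $a$, and
$$\pi(aH>t)\le e^{-t/2}\,\frac{\int e^{-aH/2}d\Gamma}{\int e^{-aH}d\Gamma}\le Ce^{-t/2}.$$
Fix $t$ so that the right side is at most $1/4$. Applying (D.1) to $\mathcal E=\{aH\le t\}$ gives $\mathrm{TV}\ge3/4-CMa^{-d/2}$, which proves (i).

**(ii)** Constants may now depend on $\kappa_0$ and $\sigma_0$. In the stated range, (2.6) holds for both shape parameters $a$ and $a/2$, and $a\ge2$. By Theorem 2.5 and (C.2), $\log Y(a)=K\log z(a)+O(1)$, and likewise for $a/2$.

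Put $y=as_2/K$, which is of order $\nu/K$. On the central interval, expand $e^P=1+P+P^2/2+O(P^3e^P)$. By (C.6), the remainder contributes $O(y^3)$ to $z(a)$. The noncentral part of $z(a)$ is $O(K^{-3})$ by (C.4).

Under $g_a$, the variable $a-s$ has second, third and fourth moments $a$, $-2a$ and $3a^2+6a$. Its $k$-th absolute moment is $O(a^{k/2})$ for each fixed $k$. By Cauchy–Schwarz and (C.4), extending the integral of the polynomial $1+P(a-s)+P(a-s)^2/2$ to all $s>0$ changes it by $O(K^{-3/2})$. Moreover,
$$\int P(a-s)g_a(s)\,ds=y+O(K^{-1}),$$
$$\int P(a-s)^2g_a(s)\,ds=3y^2+O(K^{-1}+y^{5/2}K^{-1/2}).$$
Since $y^{5/2}K^{-1/2}\le y^5+K^{-1}$, we obtain
$$\log Y(a)=K(y+y^2)+O(Ky^3+1).$$
The same expansion holds for $a/2$, with $y/2$ in place of $y$.

By (3.1), the Hellinger affinity $\beta=\int\sqrt w\,d\tau$ equals $Y(a/2)/\sqrt{Y(a)}$. Thus
$$\log\beta=-Ky^2/4+O(Ky^3+1)\le-c\nu^2/K,$$
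provided that $\nu/K$ is small enough and $\nu^2/K$ is large enough.

For $\mathcal E=\{w>1\}$, we have $\tau(\mathcal E)\le\beta$ and $\pi(\mathcal E^c)\le\beta$. Inequality (D.1) gives $\mathrm{TV}\ge1-(M+1)\beta$. ∎
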